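# Least favourable mixtures for the likelihood ratio test of the number of populations.

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limit law of the likelihood ratio test of $p$ against $p+1$ populations depends on the unknown mixture. We ask how large it can be, for Gaussian or Poisson populations whose means lie inside an interval of $L$ standard deviations. A first inequality on the efficient scores yields a critical value that depends on $L$ alone. It is asymptotically valid for every $p$ and every null mixture, with independent or Markov regime. A second inequality identifies the least favourable law when $p\to\infty$ and $L/\sqrt{2p}\to\gamma$. This law is explicit for $\gamma<1$ and escapes to infinity for $\gamma\ge1$. For $\gamma=0$ it is $\frac12\chi_0^2+\frac12\chi_1^2$, and the test attains the power envelope.

**Résumé :** La loi limite du test du rapport de vraisemblance de $p$ contre $p+1$ populations dépend du mélange inconnu. Pour des populations gaussiennes ou poissonniennes, nous obtenons une valeur critique commune à tous les mélanges et à tous les $p$. Nous déterminons aussi la loi la moins favorable lorsque $p$ tend vers l'infini. Elle présente une transition de phase en $2p=L^2$.

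## 1 Introduction

Let $\Theta=[a,b]$. Let $p_\theta$ be the density, with respect to Lebesgue or counting measure $\nu$, of the Gaussian law with mean $\theta$ and known variance, or of the Poisson law with mean $\theta$ (in which case $a>0$). Write $v(\theta)$ for its variance, and set
$$v=v(a)=\min_\Theta v(\theta),\qquad L=(b-a)/\sqrt v .$$
Let $\mathcal G_p$ be the set of mixtures of at most $p$ of these densities, and $\mathcal G_\infty$ the set of all their mixtures. Let $\mathcal G_p^\circ$ consist of the mixtures with exactly $p$ populations, all with means in $(a,b)$. For observations $X_i$ with marginal density $f$, put $\ell_n(g)=\sum_{i=1}^n\log g(X_i)$ and
$$\Lambda_n(p,p')=2\sup_{\mathcal G_{p'}}\ell_n-2\sup_{\mathcal G_p}\ell_n .$$

The limit of the likelihood ratio test (LRT) statistic $\Lambda_n(p,p+1)$ is known from Dacunha-Castelle and Gassiat [4], Gassiat [7], Liu and Shao [12] and Azaïs, Gassiat and Mercadier [1]. It involves the supremum of a Gaussian process whose covariance depends on $f$. Zhang and Volgushev [15] recently proved tightness against $\mathcal G_\infty$. They also bounded the Pearson risk of the maximum likelihood estimator by $C/n$, with an implicit dependence of $C$ on $p$ and $\Theta$. Existing calibrations estimate $f$ and then use simulation or a tube formula [10], [13], or else they change the statistic [8]. To our knowledge, it has not been asked which $f$ makes the limit largest, nor how this worst case varies with $p$.

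We answer through two inequalities on the scores. Let $f=\sum_{j=1}^p\pi_jp_{\theta_j}\in\mathcal G_p^\circ$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f\nu)$. Put $e_\theta=p_\theta/f$, and denote derivatives in $\theta$ by dots. Let $\mathcal T$ be the span of the $2p$ functions $e_{\theta_j},\dot e_{\theta_j}$, and $\Pi$ the orthogonal projection onto $\mathcal T^\perp$. Define
$$q(z)=\prod_{j=1}^p(z-\theta_j)^2,\qquad \psi_\theta=\frac{\Pi e_\theta}{q(\theta)},\qquad d_\theta=\frac{\psi_\theta}{\|\psi_\theta\|}.$$
The map $z\mapsto e_z$ is entire with values in complex $L^2(f\nu)$, and $\Pi e_z$ has double zeros at the $\theta_j$, so $\psi$ is entire. It does not vanish on $\Theta$, because the derivatives of $p_\theta$, of all orders and at distinct points, are linearly independent. The efficient scores $d_\theta$ thus form a smooth curve on the unit sphere. Set
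$$\lambda(f)=\int_a^b\|\dot d_\theta\|\,d\theta,\qquad \rho(f)=\min_{\theta,\eta\in\Theta}\langle d_\theta,d_\eta\rangle .$$

**Inequality 1.1** *For every $p$ and every $f\in\mathcal G_p^\circ$, one has $\rho(f)>0$ and $\|\dot d_\theta\|\le1/\sqrt v$ on $\Theta$. In particular $\lambda(f)\le L$.*

The curve is shorter when there are many populations. Put
$$R_p=\sqrt{2p}-3\big(\sqrt{2p}\,\log 2p\big)^{1/3},$$
so that $R_p\sim\sqrt{2p}$.

**Inequality 1.2** *If $L<R_p$, then for every $f\in\mathcal G_p^\circ$ there is a smooth increasing function $\tau$ on $\Theta$, with $\tau(a)=0$ and $\tanh\tau(b)\le L/R_p$, such that*
$$\langle d_\theta,d_\eta\rangle\ge\frac1{\cosh(\tau(\theta)-\tau(\eta))},\qquad \theta,\eta\in\Theta .$$
*In particular $\lambda(f)\le\operatorname{artanh}(L/R_p)$ and $\rho(f)^2\ge1-L^2/R_p^2$.*

Both proofs are deferred to section 5. They reduce the problem to one about entire functions with prescribed zeros. Section 2 derives the common critical value from inequality 1.1. Section 3 shows that inequality 1.2 is asymptotically exact and gives the least favourable law. Section 4 deals with power. Throughout, $n$ tends to infinity first, at fixed $f$. We do not claim that the convergence in $n$ is uniform in $f$.

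## 2 A common critical value for mixtures with independent or Markov regime.

Let $(Z_i)$ be a stationary irreducible Markov chain on $\{\theta_1,\dots,\theta_p\}$ with marginal law $(\pi_j)$. Given $(Z_i)$, let the $X_i$ be independent with densities $p_{Z_i}$. This includes independent sampling from $f$.

Put $W_n(h)=n^{-1/2}\sum_i h(X_i)$. Let $W$ be the centred Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and let $M_f=\max_\theta W(d_\theta)_+$. Write $\bar\Phi$ for the standard normal tail. Rice's formula for the mean number of upcrossings gives the bound of Davies [6]:
$$\mathbb P(M_f>u)\le\bar\Phi(u)+\frac{\lambda(f)}{2\pi}e^{-u^2/2},\qquad u>0. \tag{1}$$
We also use that the maximum of a smooth Gaussian process with unit variance has no atom [2].

For $0\le k\le\infty$, let $\mathcal C_k$ be the set of functions $\int d_\theta\,\sigma(d\theta)$, where $\sigma$ is a finite positive measure carried by at most $k$ points of $\Theta$ (with no restriction if $k=\infty$). For $w=W_n$ or $W$, set
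$$V_k(w)=\sup_{h\in\mathcal C_k}\big(2w(h)-\|h\|^2\big).$$
Since all the $\langle d_\theta,d_\eta\rangle$ are at least $\rho(f)>0$,
$$V_1(w)=\max_\theta w(d_\theta)_+^2,\qquad V_{k+l}\le V_k+V_l,\qquad V_\infty\le V_1/\rho(f). \tag{2}$$

The next lemma restates the known expansions in the form we need, and its proof follows the method of [7]. Dannemann and Holzmann [5] observed, for a modified LRT, that the regime does not affect the limit.

**Lemma 2.1** *For $f\in\mathcal G_p^\circ$, the process $W_n(d_\theta)$ converges in law to $W(d_\theta)$ in $C(\Theta)$. For every $k\le\infty$,*
$$\Lambda_n(p,p+k)=V_k(W_n)+o_{\mathbb P}(1).$$

**Proof.** If $h\perp\mathcal T$, then $\int hp_{\theta_j}d\nu=0$ for all $j$. Given $(Z_i)$, the $h(X_i)$ are therefore independent and centred. Since the frequencies of the states tend to the $\pi_j$, the finite-dimensional laws converge. Moreover $\mathbb EW_n(h)^2=\|h\|^2$, which gives tightness.

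For any centred $h$ we have $\mathbb EW_n(h)^2\le C\|h\|^2$, because the chain is finite and irreducible. Use the bound $\sup|\phi|\le|\phi(a)|+\int|\dot\phi|$. It shows that each of the families $d_\theta,\dot d_\theta,\dot e_\theta,\ddot e_\theta$ has a square integrable envelope, and that $W_n=O_{\mathbb P}(1)$ uniformly on each.

Let $\mathcal T_0$ be the set of centred elements of $\mathcal T$, and note that $1\in\mathcal T$. If $g=\int p_\theta\,dG$, then $\Pi(g/f-1)=\int q(\theta)\psi_\theta\,dG$. Hence $g/f-1\in\mathcal T_0+\mathcal C_\infty$. An element $h=t+\int d_\theta\,d\sigma$ of this cone satisfies
$$\|h\|^2\ge\|t\|^2+\rho(f)\,\sigma(\Theta)^2. \tag{3}$$
Its unit vectors $s$ are thus continuously parametrized by a compact set of pairs $(t,\sigma)$, and have a square integrable envelope. It follows that $\sup_s|W_n(s)|=O_{\mathbb P}(1)$, that $s^2$ and $s_-^2$ obey uniform laws of large numbers, and that $\inf_s\|s_-\|>0$.

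Inequality 1.1 of [7] rests on the following consequence of $\log(1+x)\le x-x_-^2/2$. If $g/f-1=\varepsilon s$ with $\varepsilon>0$, and $\ell_n(g)\ge\ell_n(f)$, then $\varepsilon\le2\sum s(X_i)/\sum s_-^2(X_i)$. Up to an event of arbitrarily small probability, we may therefore keep only those $g$ for which $h=\sqrt n(g/f-1)$ has norm at most a large constant $K$. The envelope is $o_{\mathbb P}(\sqrt n)$ on the sample. Taylor's formula thus gives, uniformly over these $g$,
$$2\ell_n(g)-2\ell_n(f)=Q_n(h)+o_{\mathbb P}(1),\qquad Q_n(h)=2W_n(h)-\|h\|^2. \tag{4}$$
We claim that
$$2\sup_{\mathcal G_{p+k}}\ell_n-2\ell_n(f)=\sup_{\mathcal T_0+\mathcal C_k}Q_n+o_{\mathbb P}(1). \tag{5}$$
The supremum on the right can also be restricted to $\|h\|\le K$. Fix a small $\delta>0$. By (3), moving the mass of $\sigma$ by at most $\delta$ changes $Q_n$ by $\delta\,O_{\mathbb P}(1)$.

For the upper bound in (5), only finite $k$ needs an argument. Let $G_0$ be the mixing measure of $f$. Given $\phi\in C^2(\Theta)$, choose $t\in\mathcal T$ such that $\langle t,e_\theta\rangle$ agrees with $\phi$ to first order at each $\theta_j$. Then $|\phi(\theta)-\langle t,e_\theta\rangle|\le Cq(\theta)$, and (3) yields
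$$\Big|\int\phi\,d(G-G_0)\Big|\le C_\phi\|g/f-1\|.$$
Apply this to a bump function $\chi$ supported within $\delta$ of $\theta_j$, and to $(\theta-\theta_j)\chi$. For large $n$, the measure $G$ has an atom within $\delta$ of each $\theta_j$. If it has only one, that atom lies within $O(n^{-1/2})$ of $\theta_j$. Its mass under $\sigma=\sqrt n\,q\|\psi\|\,G$ is then $O(n^{-1/2})$, and we delete it. If it has several, we merge them into one atom of $\sigma$. At most $k$ atoms remain, and letting $\delta\to0$ gives the upper bound.

For the lower bound, take $h\in\mathcal T_0+\mathcal C_k$ and push the mass of $\sigma$ out of the $\delta$-neighbourhoods of the $\theta_j$. Then
$$h=\sum_j(\alpha_je_{\theta_j}+\beta_j\dot e_{\theta_j})+\int e_\theta\,d\sigma',$$
with bounded coefficients, $\sigma'\ge0$ and $\sum\alpha_j+\sigma'(\Theta)=0$. For large $n$ the density
$$g_n=\sum_j\Big(\pi_j+\frac{\alpha_j}{\sqrt n}\Big)p_{\theta_j+\beta_j/(\pi_j\sqrt n)}+\frac1{\sqrt n}\int p_\theta\,d\sigma'$$
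lies in $\mathcal G_{p+k}$. The difference $\sqrt n(g_n/f-1)-h$ is $n^{-1/2}$ times a bounded combination of functions $\dot e_\theta,\ddot e_\theta$. By (4), letting $\delta\to0$ proves (5).

By orthogonality, $\sup_{\mathcal T_0+\mathcal C_k}Q_n=\sup_{\mathcal T_0}Q_n+V_k(W_n)$. Subtracting the case $k=0$ ends the proof. ∎

**Theorem 2.1** *Let $f\in\mathcal G^\circ_{p_0}$ and $u>0$. For every $p\ge p_0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\Lambda_n(p,p+1)>u^2\big)\le\mathbb P(M_f>u)\le\bar\Phi(u)+\frac L{2\pi}e^{-u^2/2}.$$
*For $p=p_0$, the probability converges to $\mathbb P(M_f>u)$. If $\hat p$ is the smallest maximizer over $p\ge1$ of $\sup_{\mathcal G_p}\ell_n-pu^2/2$, then $\mathbb P(\hat p\ne p_0)$ has the same limit.*

**Proof.** Put $k=p-p_0$. By Lemma 2.1 and (2),
$$\Lambda_n(p,p+1)=V_{k+1}(W_n)-V_k(W_n)+o_{\mathbb P}(1)\le V_1(W_n)+o_{\mathbb P}(1),$$
with equality for $k=0$. The statements on the test follow from (1) and inequality 1.1.

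As in [7], $\mathbb P(\hat p<p_0)\to0$, because $n^{-1}\sup_{\mathcal G_{p_0-1}}(\ell_n-\ell_n(f))$ has a negative limit. The event $\hat p>p_0$ requires $\Lambda_n(p_0,p_0+k)>ku^2$ for some $k\ge1$. Since $\Lambda_n(p_0,\infty)$ is tight, only boundedly many $k$ matter. For these, $V_k\le kV_1$ gives $V_1(W_n)>u^2-o_{\mathbb P}(1)$. Conversely, $\Lambda_n(p_0,p_0+1)>u^2$ implies $\hat p\ne p_0$. ∎

For example, if $L=10$, rejecting when $\Lambda_n(p,p+1)>7.1$ has asymptotic level at most $5\%$, whatever the number of populations, their weights, their means in $(a,b)$ and the transition matrix.

## 3 The least favourable law for many populations.

Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and consider the normalized Kac series
$$Y(s)=\sqrt{1-s^2}\sum_{k\ge0}\xi_ks^k,\qquad 0\le s<1 .$$
The process $Y(\tanh\tau)$ is stationary, with covariance $1/\cosh(\tau-\tau')$.

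**Theorem 3.1** *Let $p\to\infty$, with $\Theta$ allowed to depend on $p$, and suppose that $L/\sqrt{2p}\to\gamma\in[0,\infty]$. For every $u>0$,*
$$\sup_{f\in\mathcal G_p^\circ}\ \lim_{n\to\infty}\mathbb P\big(\Lambda_n(p,p+1)>u^2\big)\longrightarrow
\begin{cases}\mathbb P\big(\max_{0\le s\le\gamma}Y(s)>u\big)&\text{if }\gamma<1,\\[2pt] 1&\text{if }\gamma\ge1.\end{cases}$$
*This limit is approached by mixtures whose populations all gather at the endpoint $a$.*

**Proof.** The left side is $A_p=\sup_f\mathbb P(M_f>u)$. Let $\gamma<\gamma'<1$. For large $p$ we have $L\le\gamma'R_p$. By inequality 1.2, the correlations of $W(d_\theta)$ dominate those of $Y(\tanh\tau(\theta))$, and both processes have unit variance. Slepian's inequality [2] gives
$$A_p\le\mathbb P\Big(\max_{[0,\gamma']}Y>u\Big).$$
The mean number of upcrossings of $u$ by $Y$ in $[\gamma,\gamma']$ tends to $0$ as $\gamma'\downarrow\gamma$. This proves the upper bound.

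For the lower bound, a direct computation shows that both families satisfy
$$\int\frac{p_zp_w}{p_t}\,d\nu=\exp\frac{(z-t)(w-t)}{v(t)},\qquad \frac{p_z}{p_t}=\sum_{k\ge0}\frac{(z-t)^k}{\sqrt{k!\,v(t)^k}}\,P_k^t, \tag{6}$$
for $t\in\Theta$ and complex $z,w$. Here $(P_k^t)$ is the orthonormal Hermite or Charlier basis of $L^2(p_t\nu)$.

Fix $p$ and put $m=2p$. Let $t_1,\dots,t_m$ be the zeros of $q$, with multiplicity. The divided differences $e[t_1],\dots,e[t_1,\dots,t_m]$ of $z\mapsto e_z$ span $\mathcal T$, and Newton's formula gives $\psi_\theta=\Pi\,e[t_1,\dots,t_m,\theta]$.

Now let every $\theta_j$ tend to $a$. Since $f\ge\min(p_a,p_b)$, dominated convergence gives $\int p_zp_w/f\,d\nu\to\int p_zp_w/p_a\,d\nu$, locally uniformly on $\mathbb C^2$. By Cauchy's formula, the scalar products of the divided differences converge to those computed with $f=p_a$ and all $t_j=a$. In that case, by (6), the first $m$ divided differences are nonzero multiples of $P_0^a,\dots,P_{m-1}^a$. Hence, with $x=(\theta-a)/\sqrt v$ and $y=(\eta-a)/\sqrt v$,
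$$v^m\,m!\,\langle\psi_\theta,\psi_\eta\rangle\longrightarrow K_m(x,y)=\sum_{k\ge0}\frac{m!}{(m+k)!}(xy)^k, \tag{7}$$
uniformly on $\Theta^2$, together with derivatives.

For $s,s'\in[0,1)$, we have $K_m(s\sqrt m,s'\sqrt m)\to1/(1-ss')$ as $m\to\infty$. After normalization, this is the covariance of $Y$. Thus $\liminf A_p\ge\mathbb P(\max_IY>u)$ for every finite subset $I$ of $\{0\}\cup[0,\min(\gamma,1))$. Let $I$ increase to a dense set. For $\gamma<1$ we obtain the announced limit. For $\gamma\ge1$ we obtain $1$, because a stationary Gaussian process whose covariance tends to $0$ is almost surely unbounded above. ∎

The two inequalities also control the test against any larger number of populations.

**Corollary 3.1** *For all $p$ and $f\in\mathcal G_p^\circ$, one has $\mathbb EV_\infty(W)\le2\lceil L\rceil$. If $p\to\infty$ and $L^2/p\to0$, then*
$$\sup_{f\in\mathcal G_p^\circ}\ \sup_{1\le k\le\infty}\mathbb E\big|V_k(W)-W(d_a)_+^2\big|\longrightarrow0 .$$
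*The limit law of $\Lambda_n(p,p+k)$ then tends to $\frac12\chi^2_0+\frac12\chi^2_1$, even for $k=\infty$.*

**Proof.** Integrating (1) gives $\mathbb EM_f^2\le\frac12+\lambda(f)/\pi$. By (2), $W(d_a)_+^2\le V_k(W)\le M_f^2/\rho(f)$. If $L^2/p\to0$, inequality 1.2 gives $\lambda(f)\to0$ and $\rho(f)\to1$ uniformly, which proves the second claim.

For the first, cut $\Theta$ into $\lceil L\rceil$ equal intervals. On each, the curve has length at most $1$, so its correlations are at least $\cos1$. By positivity of all the correlations, $V_\infty$ is at most the sum of the corresponding quantities for the intervals. Each of these has mean at most $(\frac12+\frac1\pi)/\cos1<2$. ∎

For independent observations, (5) shows that $2\sup_{\mathcal G_\infty}\ell_n-2\ell_n(f)$ converges in law to $\chi^2_{2p-1}+V_\infty(W)$. The tight limit obtained in [15] therefore has mean between $2p-\frac12$ and $2p-1+2\lceil L\rceil$.

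**Remark.** On the diagonal, $\partial_x\partial_y\log K_m$ tends to $1$ as $x\to\infty$. By (7), $\sup_f\lambda(f)\sim L$ as $L\to\infty$ for each fixed $p$, so the constant in inequality 1.1 cannot be improved. The correction term in $R_p$ has not been optimized, and inequality 1.2 is informative only for large $p$. We do not know whether $R_p$ can be replaced by $\sqrt{2p+1}$.

## 4 Unbiasedness and asymptotic efficiency of the LRT.

Let $f\in\mathcal G_p^\circ$. Let the $X_i$ be independent with density $g_n\in\mathcal G_\infty$, where $\sqrt n(g_n/f-1)\to h$ in $L^2(f\nu)$. By (4) these alternatives are contiguous. As in Corollary 3.1 of [7], Le Cam's third lemma shows that the power of the test $\Lambda_n(p,p+1)>u^2$ tends to
$$\beta(h)=\mathbb P\Big(\max_\theta\big(W(d_\theta)+\langle d_\theta,h\rangle\big)>u\Big).$$

Fix $\alpha\in(0,1/2)$ and let $\bar\Phi(z_\alpha)=\alpha$. The function $h-\Pi h$ is the direction of a local sequence in $\mathcal G_p$. By the Neyman–Pearson lemma, a test of asymptotic level $\alpha$ along that sequence has asymptotic power at most
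$$\beta^*(h)=\bar\Phi(z_\alpha-\|\Pi h\|).$$

**Theorem 4.1** *For every $f$ and $h$, the function $c\mapsto\beta(ch)$ is nondecreasing on $[0,\infty)$, so the LRT is locally asymptotically unbiased. Suppose further that $p\to\infty$ and $L^2/p\to0$, and choose $u>0$ such that*
$$\bar\Phi(u)+\frac{\operatorname{artanh}(L/R_p)}{2\pi}e^{-u^2/2}=\alpha .$$
*Then $\beta(0)\le\alpha$ for all $f\in\mathcal G_p^\circ$, and $\sup_{f,h}|\beta^*(h)-\beta(h)|\to0$.*

**Proof.** By (3) the cone $\mathcal C_\infty$ is closed, so $\Pi h=\int d_\eta\,d\sigma$ with $\sigma\ge0$. The drift $\langle d_\theta,h\rangle$ is therefore nonnegative, which proves monotonicity.

The bound on $\beta(0)$ follows from (1) and inequality 1.2. Since $\beta(h-\Pi h)=\beta(0)$, it implies $\beta\le\beta^*$. If $\sigma\neq0$, then by (3),
$$\max_\theta\langle d_\theta,h\rangle\ge\|\Pi h\|^2/\sigma(\Theta)\ge\sqrt{\rho(f)}\,\|\Pi h\|.$$
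Thus in all cases $\beta(h)\ge\bar\Phi(u-\sqrt{\rho(f)}\,\|\Pi h\|)$. Finally $u\to z_\alpha$, and $\rho(f)\to1$ uniformly. ∎

## 5 Proofs of the two inequalities.

**Positivity.** We use a sign-change argument of a kind classical for mixtures [11]. The space $\mathcal T+\mathbb R\psi_\theta$ equals $(p_a/f)E_\theta$. Here $E_\theta$ consists of the functions $\sum_iA_i(x)e^{c_ix}$, for certain distinct real $c_i$, where the $A_i$ are polynomials of degree less than $n_i$ and $\sum n_i=2p+1$. By Rolle's theorem, a nonzero function of this form has fewer than $\sum n_i$ real zeros, counted with multiplicity.

Write $\psi_\eta=(p_a/f)\phi$. The function $\phi$ changes sign at $k\le2p$ real points. Lowering the $n_i$ until their sum is $k+1$, we find a nonzero $\phi_1\in E_\theta$ vanishing at these points. They are its only zeros, and they are simple. Hence $\phi\phi_1$ has constant sign and finitely many zeros, so $\psi_\eta$ is not orthogonal to $\mathcal T+\mathbb R\psi_\theta$. As $\psi_\eta\perp\mathcal T$, this means that $\langle\psi_\eta,\psi_\theta\rangle\ne0$. By continuity, $\rho(f)>0$.

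**Passage to entire functions.** Put $\hat h(z)=\int hp_z\,d\nu$. Let $N_t$ be the law on $\mathbb C$ with density $(\pi v(t))^{-1}e^{-|z-t|^2/v(t)}$. The monomials $(z-t)^k/\sqrt{k!\,v(t)^k}$ are orthonormal in $L^2(N_t)$. By (6), $h\mapsto\hat h$ is therefore an isometry from $L^2(p_t\nu)$ onto the entire functions in $L^2(N_t)$ that are real on $\mathbb R$. In the Gaussian case this is Bargmann's transform [3].

Summing over the populations shows that $h\mapsto\hat h$ is an isometry from $L^2(f\nu)$ into $L^2(\sum\pi_jN_{\theta_j})$. Every entire function in the latter space that is real on $\mathbb R$ is attained. Indeed, its preimages in the spaces $L^2(p_{\theta_j}\nu)$ coincide, by uniqueness of Laplace transforms.

Now $h\perp\mathcal T$ exactly when $q$ divides $\hat h$. Put $\mu=|q|^2\sum\pi_jN_{\theta_j}$. The map $h\mapsto H=\hat h/q$ identifies $\mathcal T^\perp$ isometrically with the entire functions in $L^2(\mu)$ that are real on $\mathbb R$, and
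$$H(\theta)=\langle h,\psi_\theta\rangle. \tag{8}$$
Call a disc $D(c,r)$ with real centre *free* if
$$\int|z-c|^2|H|^2d\mu\ge r^2\int|H|^2d\mu\quad\text{for every entire }H\in L^2(\mu).$$

**Lemma 5.1** *Let $D(c,r)$ be free, and let $\theta=c+rs$ and $\eta=c+rt$ lie in $\Theta$, with $|s|,|t|<1$. Then*
$$\sqrt{1-\langle d_\theta,d_\eta\rangle^2}\le\frac{|s-t|}{1-st}.$$

**Proof.** Let $\varrho=\langle d_\theta,d_\eta\rangle$, and assume $\varrho<1$. Let $H$ correspond to $d_\theta-\varrho d_\eta$. By (8),
$$H(\eta)=0,\qquad H(\theta)=(1-\varrho^2)\|\psi_\theta\|,\qquad \int|H|^2d\mu=1-\varrho^2.$$
With $\zeta=(z-c)/r$, write $H=(\zeta-t)H_1$ and set $H_2=(1-t\zeta)H_1$. Both $H_1$ and $H_2$ are entire, real on $\mathbb R$, and in $L^2(\mu)$. Since
$$|\zeta-t|^2-|1-t\zeta|^2=(1-t^2)(|\zeta|^2-1),$$
freeness applied to $H_1$ gives $\int|H_2|^2d\mu\le1-\varrho^2$. By (8) and the Cauchy–Schwarz inequality,
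$$\frac{1-st}{|s-t|}(1-\varrho^2)\|\psi_\theta\|=|H_2(\theta)|\le\sqrt{1-\varrho^2}\,\|\psi_\theta\| .\qquad∎$$

**End of the proof of inequality 1.1.** Let $F$ be entire, and suppose that $|F|^2N_t$ is a probability measure, with density $\omega$. Fix $z_0\in\mathbb C$. Multiplying $F$ by the exponential of an affine function recentres the Gaussian factor at $z_0$:
$$\omega(z)=\Big|\sum_kc_k(z-z_0)^k\Big|^2\,\frac{e^{-|z-z_0|^2/v(t)}}{\pi v(t)},\qquad \sum_k|c_k|^2k!\,v(t)^k=1 .$$
Therefore
$$\omega(z_0)\le\frac1{\pi v},\qquad \int|z-z_0|^2\omega=\sum_k|c_k|^2(k+1)!\,v(t)^{k+1}\ge v. \tag{9}$$
Apply this with $F$ proportional to $qH$ and $t=\theta_j$, and sum over $j$. Every disc of radius $\sqrt v$ with real centre is thus free. Lemma 5.1 with $c=\theta$ gives $1-\langle d_\theta,d_\eta\rangle^2\le(\theta-\eta)^2/v$. Letting $\eta\to\theta$ yields $\|\dot d_\theta\|^2\le1/v$. ∎

For inequality 1.2 we show that the zeros of $q$ push the mass of $\omega$ out of a much larger disc. The next lemma is an exclusion rule, in the spirit of the one used by Lieb, Rougerie and Yngvason [9] for Coulomb systems. The one after it is related to Sakai's estimate of the inner radius of a Hele-Shaw flow [14]. Here the centre of the disc has to be chosen so as to give the exact hyperbolic length of $\Theta$. Both lemmas are proved directly.

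**Lemma 5.2** *Let $F\not\equiv0$ be entire, let $\kappa>0$, and suppose that $|F|^2e^{-\kappa|z|^2}$ attains its global maximum at $z_1$. For any zeros $t_1,\dots,t_k$ of $F$, each repeated at most according to its multiplicity,*
$$\Big|\sum_{j=1}^k\frac1{z_1-t_j}\Big|^2\le\kappa k .$$

**Proof.** After recentring, we may assume that $z_1=0$ and $F(0)=1$. Then $|F|\le e^{\kappa|z|^2/2}$ and $F'(0)=0$.

Fix $w\ne0$. On the circle $|z-w|=|w|$ we have $|z|^2=2\operatorname{Re}\bar wz$, so $|F(z)e^{-\kappa\bar wz}|\le1$ there. By the maximum principle, inside the circle this modulus is at most that of the Blaschke product formed with the $t_j$ lying inside.

Compare logarithms at $z=sw$ as $s\downarrow0$. The first is $-\kappa|w|^2s+O(s^2)$. The Blaschke factor of $t_j$ contributes
$$-s\,\frac{1-|1-t_j/w|^2}{|t_j/w|^2}+O(s^2)=-s\big(2\operatorname{Re}(w/t_j)-1\big)+O(s^2).$$
For the remaining $t_j$, the quantity $2\operatorname{Re}(w/t_j)-1$ is nonpositive. With $S=\sum1/t_j$, we obtain $2\operatorname{Re}(wS)-k\le\kappa|w|^2$. If $S\neq0$, take $w=\bar S/\kappa$. ∎

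**Lemma 5.3** *Let $t_1,\dots,t_m\in[a,b]$ and $R>b-a$. There exist $c\in[a,b]$ and $r>\max(c-a,b-c)$, with*
$$r+\frac{(c-a)(b-c)}r=R, \tag{10}$$
*such that the following holds. If $0<\kappa<m/R^2$, and $F\not\equiv0$ is entire and divisible by $\prod(z-t_j)$, then $|F|^2e^{-\kappa|z|^2}$ has no global maximum in $D(c,r)$.*

**Proof.** For $c\in[a,b]$, let $r$ be the larger root of (10). It is continuous in $c$, and it exceeds $\max(c-a,b-c)$ because $R>b-a$. Put
$$\alpha=\frac{a-c}r,\qquad\beta=\frac{b-c}r,\qquad s_j=\frac{t_j-c}r,\qquad S(z)=\sum_j\frac1{z-t_j}.$$
Then $R=r(1-\alpha\beta)$. For $z=c+re^{i\varphi}$,
$$\operatorname{Re}\big[(z-c)S(z)\big]=\frac{m+P(\cos\varphi)}2,\qquad P(x)=\sum_j\frac{1-s_j^2}{1-2s_jx+s_j^2}. \tag{11}$$
Let $x_0=(\alpha+\beta)/(1+\alpha\beta)\in(-1,1)$. The identity
$$(1-\alpha\beta)(1-s^2)-(1+\alpha\beta)(1-2sx_0+s^2)=2(s-\alpha)(\beta-s)$$
shows that $P(x_0)\ge m(1+\alpha\beta)/(1-\alpha\beta)$.

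The derivative $P'(x_0)$ is continuous in $c$. It is nonnegative for $c=a$ and nonpositive for $c=b$, so we may choose $c$ to make it vanish. As $P$ is convex on $[-1,1]$, its minimum is then $P(x_0)$. By (11), $|S|\ge m/R$ on the circle $|z-c|=r$.

Let $D_0\subset D(c,r)$ be the closed disc with diameter $[a,b]$. Formula (11) for its boundary circle, where the terms of $P$ are nonnegative, gives $|S|\ge m/(b-a)$ there. The rational function $1/S$ has poles only in $(a,b)$. By the maximum principle, on $D(c,r)\setminus D_0$,
$$|S|^2\ge m^2/R^2>\kappa m.$$
Lemma 5.2 excludes a global maximum in this region.

Finally, suppose that $z\in D_0$ is a global maximum. Let $m_1$ be the number of indices with $t_j\le\operatorname{Re}z$, and $S_1$ the corresponding part of $S(z)$. Each of these indices satisfies $\operatorname{Re}\frac{z-a}{z-t_j}\ge1$. By Lemma 5.2,
$$m_1\le|z-a|\,|S_1|\le|z-a|\sqrt{\kappa m_1},$$
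so $m_1\le\kappa|z-a|^2$. In the same way, $m-m_1\le\kappa|z-b|^2$. But $|z-a|^2+|z-b|^2\le(b-a)^2$ on $D_0$. Hence $m\le\kappa R^2$, a contradiction. ∎

**End of the proof of inequality 1.2.** Dividing the complex variable by $\sqrt v$, we may assume that $v=1$. Then $b-a=L$, and the measures $N_{\theta_j}$ have variance parameters $v_j\ge1$. Set
$$m=2p,\qquad\delta=(\sqrt m\log m)^{1/3},\qquad\varepsilon=2\delta/\sqrt m,\qquad R=\sqrt m-\delta .$$
The hypothesis says that $L<R-2\delta=R_p$. We have $\varepsilon\delta^2=2\log m$. Also $(1+\varepsilon)R^2<m$, because $(1+2x)(1-x)^2<1$ for $0<x<1$.

Take the disc $D(c,r)$ given by Lemma 5.3 for the zeros of $q$. By (10), $r\le R\le r+\min(c-a,b-c)$. Hence
$$r<\sqrt m,\qquad r-\max(c-a,b-c)\ge R-L>2\delta. \tag{12}$$

Let $H\not\equiv0$ be entire and in $L^2(\mu)$. Fix $j$, and let $\omega$ be the probability density proportional to $|qH|^2N_{\theta_j}$. By (9), $\omega\le1/\pi$. For $z_0\in D(c,r-\delta)$, the function $\omega(z)e^{-\varepsilon|z-z_0|^2}$ therefore attains its global maximum at some point $z_1$. This function has the form $|F|^2e^{-\kappa|z|^2}$, where $q$ divides $F$ and $\kappa=1/v_j+\varepsilon<m/R^2$. By Lemma 5.3, $z_1\notin D(c,r)$. Thus
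$$\omega(z_0)\le\omega(z_1)e^{-\varepsilon\delta^2}\le\frac1{\pi m^2}.$$
The disc $D(c,r-\delta)$ has area at most $\pi m$, so its mass is at most $1/m$. Since $r<\sqrt m$ and $\delta\ge m^{-1/2}$,
$$\int|z-c|^2\omega\ge(r-\delta)^2(1-1/m)^2\ge(r-2\delta)^2 .$$
The disc does not depend on $j$. Summing over $j$ shows that $D(c,r')$ is free for $r'=r-2\delta$. By (12) it contains $\Theta$.

Define
$$\tau(\theta)=\operatorname{artanh}\frac{\theta-c}{r'}-\operatorname{artanh}\frac{a-c}{r'} .$$
Lemma 5.1 reads $1-\langle d_\theta,d_\eta\rangle^2\le\tanh^2(\tau(\theta)-\tau(\eta))$. Together with positivity, this is the announced bound on the correlations. By (10),
$$\tanh\tau(b)=\frac L{r'+(c-a)(b-c)/r'}\le\frac L{R-2\delta}=\frac L{R_p}.$$
This gives the bound on $\rho(f)$. Letting $\eta\to\theta$ gives $\|\dot d_\theta\|\le\tau'(\theta)$, and hence the bound on $\lambda(f)$. ∎
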